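# AGGREGATING SHARED-GRADIENT OGD EXPERTS: MATCHING BOUNDS FOR STEP-SIZE GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common substitute for tuning online gradient descent is to run several step sizes on one shared gradient and combine them with Hedge. The lower bound for arbitrary experts does not apply, because these experts are coupled. For every set of constant step sizes in $(0,D/L]$, we determine the minimax cost of matching the best expert's linearized loss, up to constant factors and an additive $DL\sqrt n$. Here $D$ is the diameter, $L$ bounds the gradients, and $n$ is the known horizon. On a worst-case domain the cost is $DL\sqrt{n\ln N}$, where $N$ counts the cells that the set meets in a partition of local width $D/(L\sqrt n)+L\eta^2/D$. The hard domain depends on the set and the horizon, and has dimension $O(\ln n)$. On Euclidean balls, $N$ is replaced by a count of occupied octaves. Competing with all of $(0,D/L]$ therefore costs $\Theta(DL\sqrt{n\ln n})$ in the worst case and $\Theta(DL\sqrt{n\ln\ln n})$ on balls. The upper bounds hold against all warm starts at once, while the lower bounds need only one.

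## 1 INTRODUCTION

A learner that is handed an initial parameter seldom knows how fast to move away from it. An ensemble postpones the decision. Copies of online gradient descent (OGD) try different step sizes, all reuse the gradient observed at the played point, and a master shifts weight toward the copies that do well. With $k$ copies, Hedge trails the best one by $O(DL\sqrt{n\ln k})$ in linearized loss. We call this gap the overhead.

Anonymous (2027, Theorem 4) uses such an ensemble to adapt to the unknown quality of a warm start, with overhead $O(DL\sqrt{n\ln\ln n})$. Appendix B.6 of that paper proves a lower bound for unrestricted experts. It then cautions that the hard losses may not be realizable by OGD experts with a common gradient. We ask when they are realizable, and what the true overhead of a given grid is.

The answer is set by the resolution at which an adversary can tell two step sizes apart. Near $\eta$, on a worst-case domain, this resolution is

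$$\frac{D}{L\sqrt n}+\frac{L\eta^2}{D}.$$

The first term appears because a slightly faster run never loses much against a slower one. The second has a geometric cause. Random gradients carry a run across the domain in about $D^2/(\eta L)^2$ rounds, and the projections that bring it back erode its separation from nearby runs.

**Contributions.** All results concern constant step sizes in $(0,D/L]$ and a known horizon.

- **An upper bound for every grid.** If the step sizes meet $N$ cells at this resolution, overhead $O(DL\sqrt{n(1+\ln N)})$ is attainable on every domain. The number of experts and their warm starts do not enter.
- **A matching lower bound.** Once $N$ exceeds an absolute constant, some domain of dimension $O(\ln n)$ forces overhead $\Omega(DL\sqrt{n\ln N})$. The losses are linear and oblivious.
- **A different answer on balls.** On a Euclidean ball of any dimension, both bounds hold with octaves in place of cells.

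In particular, the $\sqrt{\ln\ln n}$ factor can be removed for the grid of Anonymous (2027), which descends from $D/(L\sqrt n)$. It is necessary for the doubling grid that ascends from there to $D/L$.

## 2 RELATED WORKS

**Ensembles of gradient methods.** Hedge (Freund & Schapire, 1997) over OGD experts (Zinkevich, 2003) underlies the dynamic-regret method of Zhang et al. (2018), which uses an ascending grid and has a shared-gradient version. Gupta et al. (2026) aggregate mirror maps and step sizes with the usual $\sqrt{n\ln k}$ overhead. That rate is optimal for unrestricted experts (Cesa-Bianchi et al., 1997). We know of no published matching bounds for a prescribed grid of OGD experts.

**Competing with algorithms.** Han et al. (2013) bound regret against families of strategies, including follow-the-regularized-leader. They name gradient descent indexed by its step size as a direction for further work. Koolen et al. (2014) compete with the realized performance of Hedge over a range of learning rates. Our Lemma 1 is the standard OGD potential applied to two runs, in the spirit of the analysis of nonexpansive comparator dynamics by Hall & Willett (2013).

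**Borrowed techniques.** Trees of forecasters go back to Cesa-Bianchi & Lugosi (1999). Charging a child's movement to its loss comes from metrical task systems (Bartal et al., 1997). Our lower bound simulates a discrete sweeping process (Moreau, 1977) inside a fixed domain. Closed loops also drive the lower bounds of Soleymani et al. (2026), whose benchmark is a map applied to the learner's own action. Estimates like our Lemma 3 are known for the play operator of hysteresis theory (see Krejčí, 1996), and we include a discrete proof.

## 3 SETUP

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. In round $i=1,\dots,n$, a master plays any $w_i\in\mathcal K$ and then sees $g_i$, with $\|g_i\|\le L$. The expert with warm start $h$ and step size $\eta$ follows

$$x_1=h,\qquad x_{i+1}=\Pi_{\mathcal K}(x_i-\eta g_i),$$

and its loss is $\Lambda(h,\eta)=\sum_i\langle g_i,x_i\rangle$. For a nonempty set $G$ of step sizes, finite or not, the minimax overhead is

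$$V_n(\mathcal K,G)=\inf_{\text{master}}\ \sup_{g_1,\dots,g_n}\ \mathbb E\Big[\sum_{i=1}^n\langle g_i,w_i\rangle-\inf_{h\in\mathcal K,\ \eta\in G}\Lambda(h,\eta)\Big].$$

The master knows $n,L,\mathcal K,G$. It may randomize and may simulate runs outside $G$. Our upper bounds are deterministic, so they also hold when $g_i$ is a subgradient at $w_i$. Our lower bounds hold even when $h$ is one known point.

From now on, step sizes are measured in units of $D/L$, and $G\subseteq(0,1]$. We use two partitions.

- The **cells** are $(b_j,b_{j+1}]$, where $b_0=0$ and $b_{j+1}=b_j+n^{-1/2}+b_j^2$.
- The **octaves** are $(0,n^{-1/2}]$ and $(2^jn^{-1/2},2^{j+1}n^{-1/2}]$ for $j\ge0$.

Let $N(G)$ and $N_\circ(G)$ count the cells and the octaves that meet $G$. The symbols $c,C,N_0$ denote positive absolute constants.

## 4 GENERAL DOMAINS

A whole cell can be treated as a single expert, even when it is much wider than $n^{-1/2}$.

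**Theorem 1 (Upper bound).** *For every $\mathcal K$ and every nonempty $G\subseteq(0,1]$,*

$$V_n(\mathcal K,G)\le DL\sqrt n\,\Big(C+\sqrt{\tfrac12\ln N(G)}\Big).$$

*Proof idea.* An expert's loss is a telescoping term plus a Lipschitz function of its projection residual. For a mixture of experts, the telescoping term becomes a movement cost. On average over time, residuals vary slowly across the step sizes above the best one. A tree of two-expert masters exploits this one-sided regularity. It pays $O(DL\sqrt{na}/\eta)$ on an interval of width $a$ near $\eta$, which is $O(DL\sqrt n)$ at $a=\eta^2$.

Distinct cells, in contrast, can be made as costly as unrelated experts.

**Theorem 2 (Lower bound at a prescribed grid).** *Let $G\subseteq(0,1]$ satisfy $N(G)\ge N_0$. There is a domain $\mathcal K$ of diameter at most $D$ and dimension $O(\ln n)$ such that*

$$V_n(\mathcal K,G)\ge cDL\sqrt{n\ln N(G)}.$$

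*Proof idea.* The main case has many cells in one octave. We build a domain in which mean-zero gradients slide all these experts along a segment by nearly the same amount. Sliding cancels the random motion of one chosen step size. Experts near that step size stay at one end of the segment, while the others wander. Random signs then favor one of the two groups, and the construction recurses into it. The master earns nothing in expectation.

Together, the theorems give, for every nonempty $G\subseteq(0,1]$,

$$DL\sqrt n+\sup_{\mathcal K}V_n(\mathcal K,G)=\Theta\Big(DL\sqrt{n(1+\ln N(G))}\Big).$$

## 5 EUCLIDEAN BALLS AND STANDARD GRIDS

On a ball, runs from the center stay close whenever the ratio of their step sizes is close to one. This coarsens the resolution.

**Theorem 3 (Balls).** *Let $\mathcal K$ be a Euclidean ball of diameter $D$ in any dimension $d\ge1$, and let $G\subseteq(0,1]$ be nonempty. Then*

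$$V_n(\mathcal K,G)\le CDL\sqrt{n(1+\ln N_\circ(G))}.$$

*If $N_\circ(G)\ge N_0$, then $V_n(\mathcal K,G)\ge cDL\sqrt{n\ln N_\circ(G)}$.*

*Proof idea.* A square-root stability estimate permits chaining inside an octave. Conversely, random signs turn widely separated step sizes into nearly orthogonal reflected walks, and a second-moment argument shows that one of them does well.

**Corollary 1 (Standard grids).** *As $n\to\infty$, the overhead divided by $DL\sqrt n$ has the following order.*

| Step sizes, in units of $D/L$ | Ball | Worst-case domain |
|---|---|---|
| $\{2^{-j}n^{-1/2}:j\ge0\}$ | $O(1)$ | $O(1)$ |
| $[1/2,1]$ | $O(1)$ | $O(1)$ |
| $\{2^jn^{-1/2}:j\ge0\}\cap(0,1]$ | $\Theta(\sqrt{\ln\ln n})$ | $\Theta(\sqrt{\ln\ln n})$ |
| $(0,1]$ | $\Theta(\sqrt{\ln\ln n})$ | $\Theta(\sqrt{\ln n})$ |

*Proof.* The first two sets meet at most three cells. The third has $\Theta(\ln n)$ points, in distinct octaves. The fourth meets $\Theta(\ln n)$ octaves and between $n^{1/4}/2$ and $\sqrt n+1$ cells. □

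The first row contains the grid of Anonymous (2027). With a common warm start it needs no aggregation at all: by Lemma 1, the fastest expert trails each of the others by at most $DL\sqrt n/2$.

## 6 LIMITATIONS AND CONCLUSION

The benchmark is the realized linearized loss of the experts. Our lower bounds therefore limit the aggregation step, and do not limit static or dynamic regret bounds obtained by other means. The upper bounds do not cover experts that query their own gradients of nonlinear losses. Constants are not optimized.

The worst-case rate in a fixed dimension $d\ge2$ remains open, as does a characterization for each individual domain. For worst-case domains and for balls, counting occupied cells or octaves gives the overhead of any grid in $(0,D/L]$, up to constants and an additive $DL\sqrt n$.

## A NOTATION AND PROOF TOOLS

Rescaling points and gradients lets us set $D=L$ equal to any absolute constant. Upper bounds use $D=L=1$. Write $\Delta=n^{-1/2}$. The residual of a run is $\rho_i=x_i-\eta g_i-x_{i+1}$. It is normal to $\mathcal K$ at $x_{i+1}$, and $\|\rho_i\|\le\eta\|g_i\|$.

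We use the standard Hedge bound. If the losses of $k$ predictors lie in an interval of length $B$ in each round, their Hedge average has overhead at most $B\sqrt{(n/2)\ln k}$.

**Lemma 1 (Two runs).** *Let $\delta>0$, and let the runs $(h,\eta)$ and $(h',\eta+\delta)$ have residuals $\rho_i$ and $\rho_i'$. Then*

$$\Lambda(h',\eta+\delta)-\Lambda(h,\eta)+\frac1{2\delta}\sum_i\|\rho_i'-\rho_i\|^2\le\frac{\|h'-h\|^2}{2\delta}+\frac{\delta n}2.$$

*In particular, $\Lambda(h',\eta+\delta)\le\Lambda(h,\eta)+2\sqrt n$ whenever $\delta\in[\Delta,2\Delta]$.*

*Proof.* Put $u_i=x_i'-x_i$. Firm nonexpansiveness of the projection gives

$$\|u_{i+1}\|^2+\|\rho_i'-\rho_i\|^2\le\|u_i-\delta g_i\|^2\le\|u_i\|^2-2\delta\langle g_i,u_i\rangle+\delta^2.$$

Sum over $i$ and divide by $2\delta$. □

**Lemma 2 (Ordered experts with movement costs).** *Let $m$ be a power of two and $B\ge S>0$. Let $c_1,\dots,c_n\in\mathbb R^m$ be loss vectors, each with coordinates differing by at most $S$. Put $e_i^l=|c_i^l-c_i^{l+1}|$, and call expert $j$ tame if*

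$$\sum_{i=1}^n\sum_{l=j}^{j'-1}e_i^l\le(j'-j)B\quad\text{for all }j'>j.\tag{1}$$

*There is a deterministic online choice of distributions $P_i$ such that, for every tame $j$,*

$$\sum_i\big(\langle P_i,c_i\rangle+S\|P_{i+1}-P_i\|_{\rm TV}\big)\le\sum_ic_i^j+C\sqrt{SBm}.$$

*Proof.* **Step 1: The algorithm.** An expert is alive at round $i$ if (1) holds for the rounds before $i$. Tame experts are always alive, and dead experts stay dead. Place the experts in order at the leaves of a complete binary tree. A node is alive if one of its leaves is.

A leaf holds a point mass. A node $v$ with children $v',v''$ holds $P_i^v=q_iP_i^{v'}+(1-q_i)P_i^{v''}$, with $q_1=1/2$. The cost of any node is

$$f_i^v=\langle P_i^v,c_i\rangle+S\|P_{i+1}^v-P_i^v\|_{\rm TV}.$$

After each round, update from the leaves upward. If $v$ has $k$ leaves, set $\lambda=(SBk)^{-1/2}$ and $z_i=f_i^{v'}-f_i^{v''}$.

- If both children remain alive, set $q_{i+1}=\Pi_{[0,1]}(q_i-\lambda z_i)$.
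- If exactly one does, give it all the weight.
- If neither does, leave $q$ unchanged.

Alive nodes are then supported on alive leaves. The algorithm plays the root's distribution.

**Step 2: Oscillation within a node.** Let $o_i$ be the largest difference between the losses of alive leaves of $v$ at round $i$, or zero if there are none. Let $j_1<\dots<j_r$ be the leaves that are at some time the leftmost alive leaf of $v$. Let $j_{r+1}$ be the rightmost leaf of $v$.

Bound $o_i$ by summing $e_i^l$ from the leftmost alive leaf onward. A term with $j_s\le l<j_{s+1}$ is used only while $j_s$ is alive. These terms total at most $(j_{s+1}-j_s)(B+S)$, where $S$ covers the last such round. Hence $\sum_io_i\le2kB$.

**Step 3: Movement.** Let $T_v$ be the total movement cost of $v$. Let $Z_v$ be the sum of $|z_i|$ over the rounds in which both children are alive. The weight jumps at most once, so $\sum_i|q_{i+1}-q_i|\le\lambda Z_v+1$. Moreover,

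$$P^v_{i+1}-P^v_i=q_i(P^{v'}_{i+1}-P^{v'}_i)+(1-q_i)(P^{v''}_{i+1}-P^{v''}_i)+(q_{i+1}-q_i)(P^{v'}_{i+1}-P^{v''}_{i+1}).\tag{2}$$

Step 2 and (2) give

$$Z_v\le2kB+T_{v'}+T_{v''},\qquad T_v\le T_{v'}+T_{v''}+S\lambda Z_v+S.$$

Let $\mu_k$ be the maximum of $T_v/(kB)$ over nodes with $k$ leaves, so $\mu_1=0$. Since $S\lambda\le k^{-1/2}$,

$$\mu_k+3\le(\mu_{k/2}+3)(1+k^{-1/2}).$$

The product over $k=2,4,8,\dots$ converges. Thus $Z_v\le CkB$.

**Step 4: Regret.** By (2), $f_i^v\le q_if_i^{v'}+(1-q_i)f_i^{v''}+S|q_{i+1}-q_i|$. Also $|z_i|\le2S$. By the OGD bound on $[0,1]$, the total cost of $v$ exceeds that of an always-alive child by at most

$$\frac1{2\lambda}+2S\lambda Z_v+S\le C\sqrt{SBk}.$$

Sum along the path from the root to $j$. □

## B PROOFS

### B.1 Upper Bound on General Domains

*Proof of Theorem 1.* We obtain overhead $C\sqrt n$ for one cell $(b,b+\Delta+b^2]$ with $b<1$. Hedge over the occupied cells then gives the theorem.

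**Step 1: Discretize.** Translate so that $0\in\mathcal K$. Let $m$ be the least power of two with $m\ge1+b^2\sqrt n$. Run OGD from $0$ with step sizes $\theta_j=b+(j+1)\Delta\le6$, for $j=1,\dots,m$. Denote the iterates, residuals and losses by $x_i^j,\rho_i^j,\Lambda_j$.

Every $\eta$ in the cell has $\theta_j-\eta\in[\Delta,2\Delta]$ for some $j$. By Lemma 1, it suffices to compete with an index $j^\star$ minimizing $\Lambda_j$. If $b^2\sqrt n<1$, then $m\le2$ and Hedge does so. Assume otherwise, so that $m\le4b^2\sqrt n$.

**Step 2: Remove a telescoping term.** Let $\sigma$ be the support function of $\mathcal K$, which is $1$-Lipschitz. Put $\nu_i^j=\rho_i^j/\theta_j$, so $\|\nu_i^j\|\le1$. Normality gives $\langle\nu_i^j,x_{i+1}^j\rangle=\sigma(\nu_i^j)$. Expanding $\|x_i^j-\theta_jg_i\|^2=\|x_{i+1}^j+\rho_i^j\|^2$ yields

$$\langle g_i,x_i^j\rangle=\Phi_i^j-\Phi_{i+1}^j+c_i^j,$$

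where

$$\Phi_i^j=\frac{\|x_i^j\|^2}{2\theta_j},\qquad c_i^j=\frac{\theta_j}2\big(\|g_i\|^2-\|\nu_i^j\|^2\big)-\sigma(\nu_i^j).$$

Here $|c_i^j|\le4$, and

$$|c_i^j-c_i^{j+1}|\le\frac\Delta2+7\|\nu_i^j-\nu_i^{j+1}\|\le\frac{10}{\theta_1}\big(\|\rho_i^j-\rho_i^{j+1}\|+\Delta\big).\tag{3}$$

**Step 3: The best run is tame.** Lemma 1 and the inequality $r\le\Delta/2+r^2/(2\Delta)$ give

$$\sum_i\|\rho_i^j-\rho_i^{j+1}\|\le\sqrt n+\Lambda_j-\Lambda_{j+1}.$$

Sum this from $j^\star$ to $j'-1$. The loss differences telescope to $\Lambda_{j^\star}-\Lambda_{j'}\le0$. By (3), $j^\star$ is tame for $S=48/\theta_1\ge8$ and $B=S\sqrt n$.

**Step 4: Aggregate.** Play $w_i=\sum_jP_i(j)x_i^j$, with $P_i$ from Lemma 2. Since $\Phi_1^j=0$ and $0\le\Phi_i^j\le S$, summation by parts gives

$$\sum_i\langle g_i,w_i\rangle\le\sum_i\big(\langle P_i,c_i\rangle+S\|P_{i+1}-P_i\|_{\rm TV}\big)\le\Lambda_{j^\star}+S+C\sqrt{SBm}.$$

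Finally, $S\le24\sqrt n$ and $\sqrt{SBm}\le2Sb\sqrt n\le96\sqrt n$. □

### B.2 Upper Bound on Balls

**Lemma 3 (Stability).** *On a ball of diameter $1$, runs from the center with step sizes $\theta'<\theta$ stay within $2\sqrt{1-\theta'/\theta}$ of each other.*

*Proof.* Put the center at $0$ and divide each run by its step size. The resulting points $p,p'$ take the same step $-g_i$. They are then projected onto balls of radii $r=1/(2\theta)$ and $r'=1/(2\theta')$. We claim that $\|p-p'\|^2\le r'^2-r^2$ is invariant.

The common step preserves it, and so does projecting both points onto the larger ball. If now $\|p\|>r$, it remains to replace $p$ by $re$, where $e=p/\|p\|$. When $\langle p',e\rangle\le r$, this does not increase the distance to $p'$. Otherwise $\|p'-re\|^2\le r'^2-2r^2+r^2$. This proves the claim, and therefore

$$\|\theta p-\theta'p'\|\le\theta'\sqrt{r'^2-r^2}+(\theta-\theta')r\le2\sqrt{1-\theta'/\theta}.\qquad□$$

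*Proof of the upper bound in Theorem 3.* By Lemma 1, one run with step size $2\Delta$ handles the first octave. For any other octave $(a,2a]$, it suffices to compete with the runs from the center whose step sizes are multiples of $\Delta$ in $[a,4a]$.

Bisect $[a,4a]$ recursively, discarding empty pieces, until each piece holds one such step size. Each node runs Hedge on its children's predictions. At depth $l$ these predictions lie in a convex set of diameter at most $C2^{-l/2}$, by Lemma 3. The overhead along any path is at most $\sum_lC2^{-l/2}\sqrt n=O(\sqrt n)$. A final Hedge combines the octaves. □

### B.3 Lower Bound on Balls

*Proof of the lower bound in Theorem 3.* Use the unit ball and let $k=\lfloor\sqrt{N_\circ(G)}\rfloor-2$. Taking a point from every $(k+2)$-nd occupied octave gives $\eta_1,\dots,\eta_k\in G$ with

$$\eta_1\ge2^kn^{-1/2},\qquad\eta_{j+1}\ge2^k\eta_j,\qquad\eta_k\le2^{-k}.$$

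Let $h=0$ and $g_i=-\xi_ie$, for a unit vector $e$ and independent uniform signs $\xi_i$. Every master has expected loss zero. Along $e$, expert $j$ follows $y_{i+1}^j=\Pi_{[-1,1]}(y_i^j+\eta_j\xi_i)$. Its gain, the negative of its loss, is $X_j=\sum_i\xi_iy_i^j$. We bound $\mathbb E\max_jX_j$ from below.

**Step 1: Time averages.** Consider $\ell$ steps of one walk from any starting point, with overshoots $o_i=|y_i+\eta\xi_i-y_{i+1}|$. From $y_{i+1}^2\le(y_i+\eta\xi_i)^2-2o_i$ we get $\mathbb E\sum_io_i\le(1+\eta^2\ell)/2$. For a fixed polynomial $\psi$ with $\psi'(\pm1)=0$, Taylor's formula gives

$$\psi(y_{i+1})-\psi(y_i)=\eta\xi_i\psi'(y_i)+\tfrac12\eta^2\psi''(y_i)+O(\eta^3+\eta o_i).$$

The first terms on the right are martingale differences. Summing gives

$$\mathbb E\Big|\sum_{i\le\ell}\psi''(y_i)\Big|\le C\big(\eta^{-2}+\sqrt\ell/\eta+\eta\ell\big).\tag{4}$$

**Step 2: Near orthogonality.** With $\psi=y^2/2-y^4/4$, (4) gives $\mathbb E|\sum_i(1-3(y_i^j)^2)|\le Cn2^{-k}$.

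For $l<j$, cut time into blocks of length $\ell=\lceil1/(\eta_l\eta_j)\rceil\le2n4^{-k}$. Freezing $y^l$ at the start of a block changes the block's sum $\sum y_i^ly_i^j$ by at most $\eta_l\ell^{3/2}$ in expectation. Indeed, the mean squared displacement of $y^l$ grows by at most $\eta_l^2$ per step. Apply (4) to $y^j$ with $\psi=y-y^3/3$. Each full block then contributes at most $C\ell2^{-k/2}$ in expected absolute value, and the leftover rounds contribute at most $\ell$. Thus $\mathbb E|\sum_iy_i^ly_i^j|\le Cn2^{-k/2}$.

Let $A$ be the event that $\sum_i(y_i^j)^2\ge n/4$ and $|\sum_iy_i^ly_i^j|\le n/k$ for all $l\ne j$. Markov's inequality gives $\Pr(A^c)\le Ck^32^{-k/2}$.

**Step 3: Second moment.** Put $\lambda=\sqrt{(\ln k)/n}<1$ and $Z_j=\prod_i(1+\lambda\xi_iy_i^j)$. Then $\mathbb EZ_j=1$ and $\mathbb EZ_j^2\le k$. For $l\ne j$, the ratio $Z_lZ_j/\prod_i(1+\lambda^2y_i^ly_i^j)$ is the final value of a positive martingale with mean one. Hence $\mathbb E[Z_lZ_j1_A]\le k^{1/k}\le2$.

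For large $k$, the variable $Z=1_A\,k^{-1}\sum_jZ_j$ therefore satisfies

$$\mathbb EZ^2\le3,\qquad\mathbb EZ\ge1-\sqrt{k\Pr(A^c)}\ge3/4.$$

By Cauchy–Schwarz, $\Pr(Z\ge1/4)\ge1/12$. On that event, $A$ holds and some $Z_j\ge1/4$. Since $\ln(1+x)\le x-x^2/4$ for $|x|<1$, this $j$ has $\lambda X_j\ge(\ln k)/16-\ln4$. Off the event, use $\max_jX_j\ge-|X_1|$. For large $k$ we obtain

$$\mathbb E\max_jX_j\ge\frac{(\ln k)/16-\ln4}{12\lambda}-\sqrt n\ge c\sqrt{n\ln k}.$$

Averaging fixes a deterministic sequence for each master. □

### B.4 Lower Bound at a Prescribed Grid

*Proof of Theorem 2.* Write $N=N(G)$. We choose a large absolute integer $R$ in Step 4. The constants $c,C,\Gamma$ may depend on $R$, and $N_0$ is chosen last.

**Step 1: Reduce to one octave.** If $N_\circ(G)\ge\sqrt N$, Section B.3 proves the claim on an interval. Otherwise the points of $G$ in some octave occupy at least $\sqrt N$ cells. The first octave is a single cell, so this octave is $(\alpha,2\alpha]$ with $\alpha\ge n^{-1/2}$.

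Take one of these points per occupied cell and keep every $(\lceil N^{1/4}\rceil+1)$-st. This gives $A_0\subseteq G\cap(\alpha,2\alpha]$ with $|A_0|\ge N^{1/4}/2$, whose gaps are all at least

$$N^{1/4}(n^{-1/2}+\alpha^2).\tag{5}$$

Gaps are also at most $\alpha$, so $\alpha\le N^{-1/4}$.

**Step 2: The domain.** Let $M=\lceil\alpha^{-2}\rceil\le n$ and $\omega=2\pi/M$. For $j$ modulo $M$, put

$$u_j=(\cos j\omega,\sin j\omega),\qquad u_j^\perp=(-\sin j\omega,\cos j\omega),\qquad q_j=1-\cos j\omega.$$

Define the chords $\mathcal C_j=\{su_j+q_ju_j^\perp:s^2+q_j^2\le R^2\}$. The chord $\mathcal C_0$ is a diameter of the disc of radius $R$. The endpoints depend smoothly on the angle, so adjacent chords are within Hausdorff distance $C\alpha^2$.

Choose unit vectors $e_0,\dots,e_{M-1}$ with $|\langle e_j,e_l\rangle|\le1/2$ for $j\ne l$. By Hoeffding's inequality, normalized random sign vectors provide them in dimension $O(\ln M)$. Set

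$$\mathcal K=\operatorname{conv}\bigcup_j\big(\{\alpha e_j,-\alpha e_j\}\times\mathcal C_j\big),\qquad h=(\alpha e_0,0).$$

An expert is *on chord $j$* if it lies in $\{\pm\alpha e_j\}\times\mathcal C_j$. We use two kinds of rounds, each with a fresh uniform sign $\xi$.

A *test* has gradient $(0,-\xi u_0)$ and is played when the experts are on chord $0$. An expert with coordinate $s$ gains $\xi s$. The whole domain lies in the slab $|\langle y,u_0\rangle|\le R$, where $y$ is the planar component. So the expert stays on chord $0$, and its coordinate becomes $\Pi_{[-R,R]}(s+\eta\xi)$.

A *move* to an adjacent chord $j$ has gradient $(-\Gamma\xi e_j,0)$. We claim that, for every $\eta\in[\alpha,2\alpha]$, it sends $(v,y)$ exactly to

$$p=(\alpha\xi e_j,y'),\qquad y'=\Pi_{\mathcal C_j}y.$$

The proposed residual is $\rho=(v+(\eta\Gamma-\alpha)\xi e_j,\ y-y')$. It suffices to check $\langle\rho,z-p\rangle\le0$ for each generator $z$ of $\mathcal K$. For $z\in\{\alpha\xi e_j\}\times\mathcal C_j$, this is the optimality of $y'$. Every other generator has a first component $v'$ with $\langle v',\xi e_j\rangle\le\alpha/2$, so

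$$\langle\rho,z-p\rangle\le2\alpha^2-\tfrac12(\Gamma-1)\alpha^2+2RC\alpha^2.$$

This is negative for a large constant $\Gamma$. The diameter and all gradient norms are thus bounded by an absolute constant, which we take as $D=L$.

**Step 3: A loop translates all experts.** A *loop* of direction $\sigma=\pm1$ consists of $M$ moves through chords $\sigma,2\sigma,\dots,M\sigma=0$. The move from $j$ to $j+\sigma$ replaces $s$ by $s\cos\omega+\sigma q_j\sin\omega$ and clips it to the new chord. That chord has half-length at least $R-1$.

The increments $\sigma q_j\sin\omega$ have one sign and sum to $\sigma M\sin\omega=2\pi\sigma+O(\omega^2)$. Replacing $\cos\omega$ by $1$ introduces total error at most $MR\omega^2/2\le C\alpha^2$. Since $1+2\pi<8$, the coordinate $s'$ after a loop satisfies

$$\min\{s+\delta,R-8\}-\epsilon\le s'\le\max\{s+\delta,-R+8\}+\epsilon,\tag{6}$$

with nominal displacement $\delta=2\pi\sigma$ and error $\epsilon=C\alpha^2$. A test also satisfies (6), with $\delta=\eta\xi$ and $\epsilon=0$.

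Consider any sequence of tests and loops with total error at most $1$. Let $s^{(p)}$ and $U_p$ be the coordinate and the cumulative nominal displacement after $p$ operations. Induction on (6) gives, for $p\le p'$,

$$\begin{aligned}
s^{(p')}&\ge\min\Big\{s^{(p)}+U_{p'}-U_p,\ R-8+\min_{p\le r\le p'}(U_{p'}-U_r)\Big\}-1,\\
s^{(p')}&\le\max\Big\{s^{(p)}+U_{p'}-U_p,\ -R+8+\max_{p\le r\le p'}(U_{p'}-U_r)\Big\}+1.
\end{aligned}\tag{7}$$

**Step 4: A block separates two groups.** Let $I=[b,b+a]\subseteq[\alpha,2\alpha]$, with $a$ at least the quantity in (5). Call $\eta\in[\alpha,2\alpha]$ *near* if $\eta\in I$, and *far* if $\operatorname{dist}(\eta,I)\ge2Ra$. Put

$$H=\lceil2\pi/b\rceil,\qquad\eta_*=2\pi/H\in[b-a,b],\qquad\nu=\lceil a^{-2}\rceil.$$

A *block* starts with $R$ loops of direction $+1$. It then plays tests with signs $\xi_1,\xi_2,\dots$, whose partial sums are $S_t$. A *trigger* occurs whenever $S_t$ has changed by $\pm H$ since the previous trigger, or since the start. Each trigger is followed by one loop of the opposite direction. Let $J_t$ count the triggers. The block ends at

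$$\tau=\min\{t:\ t=\nu,\ \text{or }|S_t|\ge8\sqrt\nu,\ \text{or }J_t>64\nu/H^2\}.$$

We regard the signs as defined through time $\nu$, even if $\tau<\nu$.

If $\bar S_t$ is the change in $S$ since the last trigger, then $H^2J_t+\bar S_t^2-t$ is a martingale. Hence $\mathbb EJ_\nu\le\nu/H^2$. The inequalities of Markov and Kolmogorov give $\Pr(\tau<\nu)\le1/32$.

A block has at most $C\alpha^2/a^2$ loops, and so at most $C/a^2$ rounds. Its total error is at most $C\alpha^4/a^2\le CN^{-1/2}\le1$, so (7) applies.

Let $s_t$ be an expert's coordinate before test $t+1$, and put $\beta=\eta-\eta_*$. Measured from the end of the initial loops, the nominal displacement is always within $2\pi$ of $\beta S_t$. The initial loops themselves contribute $2\pi R>2R$.

For a near expert, $|\beta|\le2a$. Applying (7) from the start of the block gives, for $t<\tau$,

$$s_t\ge R-22-\max_{r\le t}|\beta(S_t-S_r)|\ge R-68.\tag{8}$$

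For a far expert, $(2R-1)a\le|\beta|\le1$, so $\ell=\lceil R^2/\beta^2\rceil\le\nu/2$. For $\ell\le t<\tau$, (7) gives

$$s_t\le22+\max\Big\{R+\beta(S_t-S_{t-\ell}),\ -R+\max_{t-\ell\le r\le t}\beta(S_t-S_r)\Big\}.$$

Read backward from $t$, the sums $\beta(S_t-S_r)$ form a symmetric walk with at least $R^2$ steps and final variance in $[R^2,R^2+1]$. Consider the event that this walk ends below $-R/2$ and never exceeds $3R/2$. By the central limit theorem and Lévy's maximal inequality, its probability is at least

$$\Pr(\mathcal N\le-\tfrac12)-2\Pr(\mathcal N\ge\tfrac32)-o_R(1)>\tfrac18$$

for large $R$, where $\mathcal N$ is standard normal. Consequently, for $\ell\le t<\nu$,

$$\Pr(t<\tau\text{ and }s_t\le R/2+22)\ge1/16.\tag{9}$$

Let $X^\eta=\sum_{t<\tau}\xi_{t+1}s_t^\eta$ be the gain in the block's tests, and let $Z=S_\tau$. Both have mean zero, and $|Z|\le13/a$. Take $\eta$ near and $\eta'$ far. Orthogonality of martingale increments, (8), (9), and $s_t\le R$ give

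$$\mathbb E[(X^\eta-X^{\eta'})Z]=\sum_{t<\nu}\mathbb E[(s_t^\eta-s_t^{\eta'})1_{t<\tau}]\ge\nu\Big(\frac{R/2-22}{32}-68\Big)\ge a^{-2},\tag{10}$$

once $R$ is large. This fixes $R$. The bound holds for arbitrary starting positions on chord $0$.

**Step 5: A phase rewards one group.** Let $m$ be a positive integer with $m\le\ln N$. By (5), $a^2n\ge\sqrt N$. Hence some integer number $Q\ge ca^2n/m$ of blocks fits into $n/m$ rounds.

A *phase* plays blocks with fresh signs and keeps the running sum $W$ of their variables $Z$. It stops after $Q$ blocks, or earlier if $|W|\ge26\sqrt Q/a$. Then $|W|\le39\sqrt Q/a$ throughout. By Kolmogorov's inequality, all $Q$ blocks are played with probability at least $3/4$.

At the end, select the near group with probability $\frac12+\frac{aW}{78\sqrt Q}$, and the far group otherwise. Fix a near $\eta$ and a far $\eta'$, and let $Y^\eta,Y^{\eta'}$ be their test gains in the phase. Both have mean zero. Cross terms between different blocks vanish, so by (10) the selected one has expected test gain

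$$\frac a{78\sqrt Q}\,\mathbb E[(Y^\eta-Y^{\eta'})W]\ge\frac a{78\sqrt Q}\cdot\frac{3Q}{4a^2}\ge c\sqrt{n/m}.\tag{11}$$

**Step 6: Split the grid.** For $A\subseteq A_0$, put $k=\lfloor|A|/(8R+2)\rfloor$ and suppose $k\ge2$. Let $I$ be a shortest closed interval containing $k$ points of $A$. Its length $a$ is at least the quantity in (5).

No interval of length $a$ contains $k+1$ points, since dropping an extreme point would give a shorter interval with $k$ points. The points that are not far from $I$ are covered by $4R+1$ such intervals, so there are at most $|A|/2$ of them. The near and far groups thus each contain at least $k$ points.

Recursing from $A_0$ gives a complete binary tree of depth $m=\lfloor c\ln N\rfloor$. Label each leaf with one of its step sizes.

**Step 7: Conclude.** Starting at the root, play the phase of the current node and pass to the selected child. After $m$ phases, pad with zero gradients. Let $\hat\eta$ be the label of the leaf reached.

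To compute its gain, sample the test signs and the selection randomness independently for every node in advance. A node's selection depends only on its own randomness. Condition on reaching a given node, and on the randomness of its ancestors and descendants. This fixes the starting coordinates and the two labels that its children would produce, and leaves the node's own signs uniform. By (11), $\hat\eta$ gains at least $c\sqrt{n/m}$ in expectation in that phase's tests. Summing over the phases gives $c\sqrt{nm}$.

The sign of a move is independent of the test signs, the selections and the earlier move signs. Moves therefore add zero to the expected loss of $\hat\eta$. Every gradient has conditional mean zero given the earlier gradients, so every master has expected loss zero. The expected overhead is at least $c\sqrt{n\ln N}$, and averaging fixes a deterministic sequence for each master. □
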